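\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}

\title{How Far Can the Iterates Be Compressed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits a first order method must keep between gradient evaluations in order to minimize a smooth and strongly convex function efficiently. To locate a minimizer of norm at most $R$ within distance $\varepsilon$, gradient descent with compressed iterates keeps $\log_2(R/\varepsilon)+\frac12\log_2\kappa$ bits per coordinate, where $\kappa=L/\mu$ is the condition number. We show that the true threshold has $\min\{\kappa,\,1+M\varepsilon/\mu\}$ in place of $\kappa$, where $M$ is the Lipschitz constant of the Hessian. With $\cO(\log\log(\kappa R/\varepsilon))$ bits per coordinate above this threshold, a polynomial and dimension-free number of gradients suffices. With a constant number of bits per coordinate below it, every method needs a number of gradients exponential in the dimension. In particular, least squares can be solved to fixed relative accuracy with a total memory of $\cO(\log\log\kappa)$ bits per coordinate, exponentially fewer than gradient descent uses.
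\end{abstract}

\section{Introduction}

In federated learning a model is trained by devices with little memory and slow connections, and it is commonly quantized whenever it is stored or passed on \cite{Konecny,Caldas}. The same difficulty arises in low-precision training, where one would like to drop the full-precision master copy of the weights \cite{Li,ECO}. In both cases the task is to approximate
\[
x_*=\argmin_{x\in\R^d} f(x)
\]
while holding only a few bits for each of the $d$ coordinates.

Khaled and Richt\'arik \cite{GDCI} isolated this difficulty in \emph{gradient descent with compressed iterates} (GDCI),
\[
x_{k+1}=\cC(x_k)-\gamma\nabla f(\cC(x_k)),
\]
where $\cC$ is unbiased and $\E\norm{\cC(x)-x}^2\le\omega\norm{x}^2$. For $f$ with condition number $\kappa$, they proved linear convergence to a neighbourhood of squared radius $\cO(\kappa\omega\norm{x_*}^2)$ when $\omega=\cO(1/\kappa)$, and remarked that this restriction looks pessimistic. Random rounding to $b$ bits per coordinate gives $\omega$ of order $4^{-b}$. So if $\norm{x_*}\le R$, GDCI reaches distance $\varepsilon$ from $x_*$ with
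\begin{equation}\label{eq:gdci}
b=\log\frac R\varepsilon+\frac12\log\kappa+\cO(1).
\end{equation}
(Here and below, $\log$ is to base $2$.) The first term is the cost of writing the answer down. The second is paid only to find it, and we ask when it has to be paid.

{\bf Gaps in the theory of compressed iterates.} Chraibi et al.\ \cite{Chraibi} improved the constants of \cite{GDCI} and extended the analysis to distributed fixed point iterations. Their variance-reduced method converges exactly, but it stores an uncompressed shift. Other remedies also move the precision elsewhere, for instance to a high-precision offset \cite{HALP} or to a momentum buffer \cite{ECO}. The literature on memory--query tradeoffs \cite{WS,Marsden,Blanchard,Menart} does charge for every stored bit. It studies the range between linear and quadratic memory for nonsmooth problems, and does not resolve the terms of \eqref{eq:gdci}. For explicitly given integer matrices with entries bounded by $U$, linear systems can be solved in polynomial time with $\cO(d\log(dU))$ bits \cite{LNY}, and there are further time--space tradeoffs for matrix powering \cite{CDS}. These algorithms use exact modular arithmetic, and simulating them would take a number of gradients that grows with $d$. Even for quadratics, we know of no earlier method that keeps $o(\log\kappa)$ bits per coordinate and uses $\mathrm{poly}(\kappa)$ gradients.

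{\bf Compressing the whole state.} As in \cite{GDCI}, we consider a single device. We allow any method at all, provided that everything it remembers about $f$ from one gradient evaluation to the next fits in $B$ bits. We find the smallest $B/d$ that permits efficient optimization in high dimension, up to an additive doubly logarithmic term. The answer shows that the second term of \eqref{eq:gdci} is a price for nonlinearity. It must be paid in full when the Hessian can change by order $L$ over a distance $\varepsilon$, and it essentially disappears when the Hessian changes by at most $\mu$ over that distance.

\section{Assumptions and Contributions}

The parameters $0<\mu\le L$, $M\in[0,\infty]$ and $0<\varepsilon\le R/8$ are known to the method.

\begin{asm}\label{asm:f}
The function $f:\R^d\to\R$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\norm{x_*}\le R$. If $M<\infty$, then $f$ is also twice differentiable, with $\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}$ in operator norm for all $x,y$.
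\end{asm}

Thus $M=\infty$ is the setting of \cite{GDCI}, and $M=0$ gives the quadratics. Our model of computation is that of Woodworth and Srebro \cite{WS}, with shared randomness.

\begin{asm}\label{asm:method}
The method has a state $z_k\in\{0,1\}^B$, initially zero, and a read-only random tape $\Omega$ that is independent of $f$. At step $k=1,\dots,T$ it queries the point $x=D_k(z_{k-1},\Omega)$ and sets $z_k=E_k(z_{k-1},\nabla f(x),\Omega)$. It outputs $\hat x=D_{T+1}(z_T,\Omega)$. The maps $D_k$ and $E_k$ are measurable and do not depend on $f$.
\end{asm}

We say that a method \emph{succeeds} if, for every $f$ satisfying Assumption~\ref{asm:f}, we have $\norm{\hat x-x_*}\le\varepsilon$ with probability at least $9/10$. Let $\kappa\eqdef L/\mu$, $N\eqdef\kappa R/\varepsilon$, and
\begin{equation}\label{eq:threshold}
\chi\eqdef\min\Big\{\kappa,\ 1+\frac{M\varepsilon}{\mu}\Big\},\qquad
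b_*\eqdef\log\frac R\varepsilon+\frac12\log\chi .
\end{equation}
Our main result is that $b_*$ is the threshold. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d$ and all values of the parameters, some method succeeds with
\[
B\le d\,b_*+C\,(d+\log N)\log\log N\qquad\text{and}\qquad T\le N^{C}.
\]
\end{theorem}

The number of gradients here does not depend on $d$. Slightly below the threshold, it becomes exponential in $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that every method that succeeds with $B\le d\,(b_*-C)$ has
\[
T\ge\frac18\exp\Big(\frac{d}{18\,\chi\, b_*}\Big).
\]
\end{theorem}

Both theorems are proved in the supplementary material. For $M=\infty$, Theorem~\ref{thm:lower} says that no choice of method or compressor improves on \eqref{eq:gdci} in high dimension. The following corollary of Theorem~\ref{thm:upper} describes the opposite extreme.

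\begin{corollary}\label{cor}
Suppose that $M\varepsilon\le\mu$, as is the case for every quadratic, and that $d\ge\log N$. Then $\mathrm{poly}(\kappa R/\varepsilon)$ gradients and a total memory of
\[
\log\frac R\varepsilon+\cO\Big(\log\log\frac{\kappa R}{\varepsilon}\Big)
\]
bits per coordinate suffice. Up to the last term, finding the minimizer takes no more memory than storing it.
\end{corollary}

The core of Theorem~\ref{thm:upper} is a linear solver (Lemma~\ref{lem:solver}). From unbiased gradients of a quadratic, it produces unbiased gradients of a better conditioned quadratic with the same minimizer, and then it recurses. If each level of the recursion kept its own vectors, we would again need order $\log\kappa$ bits per coordinate. Instead, all levels share three coarsely rounded vectors. Each level disturbs them by a nearly norm-preserving dynamics, records a small block of coordinates, and restores them exactly. The solver supplies regularized Newton steps, which tolerate rounding errors of size $\varepsilon/\sqrt\chi$. For Theorem~\ref{thm:lower} we hide the descent direction inside a tube of that radius.

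Several ingredients are borrowed. Reusing occupied registers comes from Ben-Or and Cleve \cite{BC} and from catalytic computation \cite{Buhrman,CM,CP}. Copying a result and then undoing the computation is due to Bennett \cite{Bennett}, and the exact reversibility of rounded leapfrog steps was used by Levesque and Verlet \cite{LV}. Averaging a dynamics over time to obtain a matrix function is familiar from quantum linear solvers \cite{CKS}. We also use the proximal view of Newton steps \cite{MS}, lattice colourings \cite{Davies}, and the classical device of a hidden random direction \cite{NY}. The new difficulty is that catalytic algorithms rely on exact algebra to cancel the contents of a borrowed register. With real gradients and rounding, these contents cancel only in expectation. Lemma~\ref{lem:add} shows how to keep such a recursion exactly reversible while its noise stays bounded.

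The results have limitations. The exponent in Theorem~\ref{thm:upper} is large, and we do not propose the method for practical use. It needs exact gradients, it rereads its random tape, and the computation within a step is not charged. Theorem~\ref{thm:lower} is informative only when $d\gg\chi b_*$. We do not know whether the $\log\log N$ term is necessary.

\section{Examples}

For least squares, $M=0$. At a fixed relative accuracy $\varepsilon/R$, the bound \eqref{eq:gdci} is $\frac12\log\kappa+\cO(1)$, whereas Corollary~\ref{cor} gives $\cO(\log\log\kappa)$.

The experiments of \cite{GDCI} concern regularized logistic regression,
\[
f(x)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_i\ip{a_i}{x}}\big)+\frac\mu2\norm{x}^2 .
\]
If $y_i=\pm1$ and $\norm{a_i}\le1$, we may take $L=\mu+1/4$ and $M=1/10$. Theorem~\ref{thm:upper} then replaces $\kappa=1+1/(4\mu)$ by $\chi\le1+\varepsilon/(10\mu)$. In the range $\mu\ll\varepsilon\le1$, halving $\varepsilon$ raises $b_*$ by only about half a bit. Once $\varepsilon\le10\mu$, Corollary~\ref{cor} applies.

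\clearpage
\part*{Supplementary Material}

\section{Basic Inequalities}

For $\eta>0$ let $\Delta=\eta/\sqrt d$ and $\Gamma_\eta=\Delta\mathbb Z^d$. Random rounding to $\Gamma_\eta$ is defined by $\cC_\eta(x)_i=\Delta\lfloor x_i/\Delta+u\rfloor$, where $u$ is uniform on $[0,1)$ and is read from the tape. It moves each coordinate by at most $\Delta$, and
\begin{equation}\label{eq:round}
\E\,\cC_\eta(x)=x,\qquad \norm{\cC_\eta(x)-x}\le\eta,\qquad
\Pr[\cC_\eta(x)\ne\cC_\eta(y)]\le \frac{d\norm{x-y}}{\eta}.
\end{equation}
In the last bound, which is a union bound over coordinates, both roundings use the same $u$.

A ball of radius $t\sqrt k$ in $\R^k$ has volume at most $(\sqrt{2\pi e}\,t)^k$. Placing a unit cube around each integer point shows that such a ball, centred at the origin, contains at most $(5(1+t))^k$ integer points. In particular,
\begin{equation}\label{eq:count}
\log\#\{x\in\Gamma_\eta:\norm x\le r\}\le d\log\big(5(1+r/\eta)\big).
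\end{equation}
For vectors supported on a fixed block of at most $\lceil d/\ell\rceil$ coordinates, the right side can be replaced by
\begin{equation}\label{eq:countblock}
\lceil d/\ell\rceil\log\big(5(1+r\sqrt\ell/\eta)\big).
\end{equation}

For a random vector $V$ and $\ell\ge2$, write $|V|_\ell=(\E\norm V^\ell)^{1/\ell}$. If $V_1,V_2,\dots$ are martingale differences, then
\begin{equation}\label{eq:mart}
\Big|\sum_iV_i\Big|_\ell^2\le\ell\sum_i|V_i|_\ell^2 .
\end{equation}
This is standard (see \cite{Rio} for scalars), and we recall the argument. Let $\E[V\mid S]=0$, $|S|_\ell>0$ and $g(t)=\E\norm{S+tV}^\ell$. Then $g\ge g(0)>0$ and $g'(0)=0$, and H\"older's inequality gives $g''\le\ell(\ell-1)g^{1-2/\ell}|V|_\ell^2$. Hence $(g^{2/\ell})''\le2(\ell-1)|V|^2_\ell$, so $|S+V|_\ell^2\le|S|_\ell^2+\ell|V|_\ell^2$. Induction gives \eqref{eq:mart}.

Finally, if $v$ is uniform on the unit sphere of $\R^k$ and $\norm w\le1$, then \cite[Lemma 2.2]{Ball}
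\begin{equation}\label{eq:cap}
\Pr[\,|\ip vw|\ge t\,]\le2e^{-kt^2/2}.
\end{equation}

\section{Six Lemmas}

The first four lemmas construct the linear solver. Fix an integer $P\ge2$ and set
\[
\ell=100\lceil\log P\rceil,\quad \alpha=\frac1\ell,\quad K=\ell^3,\quad m=\ell^{10},\quad
\eta=\frac1{12\ell^3},\quad H=\sum_{k=1}^K\frac1k\le\frac\ell6 .
\]
Let $A$ be an unknown symmetric matrix with spectrum in $[1/P,1]$, and let $w_*$ be an unknown vector with $\norm{w_*}\le1$. We have an oracle $G$ whose answer is a function of the query $w$ and of random numbers that we can reuse. It satisfies
\begin{equation}\label{eq:oracle}
G(w)\in\Gamma_\eta,\qquad \E\,G(w)=A(w-w_*),\qquad\norm{G(w)-A(w-w_*)}\le2\eta .
\end{equation}

Our first lemma provides a function that enlarges small eigenvalues and keeps all eigenvalues at most one.

\begin{lemma}\label{lem:filter}
For $t\in(0,1]$ let $\theta=2\arcsin(\alpha t/2)$ and
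\[
\varphi(t)=\frac{1}{4\cos(\theta/2)}\sum_{k=1}^K\frac{\sin k\theta}{k}.
\]
Then $\min\{\ell t,1/5\}\le\varphi(t)\le1$.
\end{lemma}
\begin{proof}
Denote the sum by $\Sigma$, and note that $\alpha t\le\theta\le0.011$. If $K\theta\le\pi$, every term lies in $[0,\theta]$ and the first $K/2$ terms are at least $2\theta/\pi$. So $\ell^2t/\pi\le\Sigma\le\pi$. If $K\theta>\pi$, we use $\sum_{k\ge1}\sin(k\theta)/k=(\pi-\theta)/2$. By summation by parts, the tail beyond $K$ is at most $1/(K\sin(\theta/2))\le0.65$ in absolute value. So $0.9\le\Sigma\le2.3$. The claim follows in both cases from $0.99\le\cos(\theta/2)\le1$ and $\ell\ge4\pi$.
\end{proof}

Define $A_0=A$ and $A_{j+1}=\varphi(A_j)$, and let $J=\lceil\log P/\log\ell\rceil\le\ell/100$. By Lemma~\ref{lem:filter}, each $A_j$ has spectrum in $[\min\{\ell^j/P,1/5\},1]$. In particular, $A_J$ has spectrum in $[1/5,1]$.

The second lemma expresses $A_{j+1}$ as an average over trajectories that use only $A_j$ and almost preserve the norm.

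\begin{lemma}\label{lem:leap}
Let $\xi\in\{\pm1\}$ and $a=\xi\alpha A_j$. Starting from $(p_0,z_0)$, alternate the half-steps $z\gets z+ap$ and $p\gets p-az$, and let $(p_k,z_k)$ be the result of $2k$ half-steps.
\begin{enumerate}
\item[(a)] Every product of consecutive half-steps has operator norm at most $1+\alpha$.
\item[(b)] If $\xi$ is uniform, and $k\in\{1,\dots,K\}$ is drawn independently with probability $1/(kH)$, then $\E[\xi z_k]=(4/H)A_{j+1}p_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_\pm(p,z)=\norm p^2+\norm z^2\pm\ip{ap}{z}$. Expanding gives
\[
q_-(p,z+ap)=q_+(p,z),\qquad q_+(p-az,z)=q_-(p,z).
\]
Both forms lie between $1-\alpha/2$ and $1+\alpha/2$ times $\norm p^2+\norm z^2$. Since $(1+\alpha/2)/(1-\alpha/2)\le(1+\alpha)^2$, part (a) follows.

For (b), restrict to an eigenvector of $A_j$ with eigenvalue $t$, so that $a=2\xi\sin(\theta/2)$. Two half-steps act on $(p,z)$ by the matrix $U=\left(\begin{smallmatrix}1-a^2&-a\\a&1\end{smallmatrix}\right)$, which has determinant $1$ and trace $2\cos\theta$. Hence $U^k=c_kU-c_{k-1}I$ with $c_k=\sin k\theta/\sin\theta$, and
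\[
z_k=\xi\,\frac{\sin k\theta}{\cos(\theta/2)}\,p_0+(c_k-c_{k-1})z_0 .
\]
Multiply by $\xi$ and take expectations.
\end{proof}

We now describe the recursion. It works on three registers $X,Y,Z\in\Gamma_\eta$, which all levels share. The procedure $\Add_j^\pm(X\to Y)$ is meant to add $\pm\alpha A_j(X-w_*)$ to $Y$, whatever $Y$ and $Z$ contain. The roles of the registers can be permuted. Partition the coordinates into blocks $I_1,\dots,I_\ell$ of size at most $\lceil d/\ell\rceil$.

The procedure $\Add_0^\pm(X\to Y)$ sets $Y\gets Y\pm\cC_\eta(\alpha G(X))$. The procedure $\Add_{j+1}^\pm(X\to Y)$ performs the following steps for $I=I_1,\dots,I_\ell$. It uses two cells $Y'$ and $S$, each the size of one block, that belong to level $j+1$ alone.
\begin{enumerate}
\item Set $Y'\gets Y_I$, then $Y_I\gets0$ and $S\gets0$.
\item Perform $m$ trials. In each trial:
\begin{enumerate}
\item draw $\xi$ and $k$ as in Lemma~\ref{lem:leap}(b);
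\item repeat $k$ times: call $\Add_j^{\xi}(X\to Z)$, then $\Add_j^{-\xi}(Z\to X)$;
\item set $S\gets S+\xi Z_I$;
\item undo the $2k$ calls in reverse order.
\end{enumerate}
\item Set $Y_I\gets Y'\pm\cC_\eta\big(\alpha HS/(4m)\big)$, and erase $Y'$ and $S$.
\end{enumerate}
To \emph{undo} a call, we run it with the opposite sign and the blocks in reverse order, giving each block the random numbers it had before. At level $0$ we just flip the sign and reuse the random numbers. A call is \emph{fresh} if its random numbers have not been used earlier. The \emph{size} of the registers is
\[
r=1+\big(\norm{X-w_*}^2+\norm{Y-w_*}^2+\norm{Z-w_*}^2\big)^{1/2}.
\]
It bounds the norm of each register.

The third lemma is the main step. Its error bound is the same at every level.

\begin{lemma}\label{lem:add}
Consider a fresh call $\Add_j^\pm(X\to Y)$ with $j\le J$, started from fixed registers of size $r$.
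\begin{enumerate}
\item[(a)] When it ends, $X$ and $Z$ have their initial values. Undoing it restores $Y$ exactly.
\item[(b)] It adds $\pm\alpha A_j(X-w_*)+e$ to $Y$, where $\E e=0$ and $|e|_\ell\le2\eta r$.
\item[(c)] Fix a position in its tree of fresh calls. Let $\tilde r$ be the size at the start, or at the end, of the call in that position, with $\tilde r=0$ if that call is not made. Then $|\tilde r|_\ell\le2(r+j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) and (b) by induction. For $j=0$, (a) is clear, and \eqref{eq:round} and \eqref{eq:oracle} give $\E e=0$ and $\norm e\le\eta+2\alpha\eta\le2\eta$. Assume both claims at level $j$, and consider a call at level $j+1$.

By (a) at level $j$, each trial restores all three registers. Because step 1 sets $Y_I$ to zero, the vector added in step 3 depends only on $X$, $Z$, the coordinates of $Y$ outside $I$, and the random numbers of that block. When the blocks are processed in reverse order, all of these are as they were. So step 2 is replayed exactly, and the same vector is subtracted. This proves (a).

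For (b), first consider one trial. Condition on the past and on $\xi$ and $k$. Let $r_0$ be the size after step 1, and $r_i$ the size after $i$ of the $2k$ calls. By (b) at level $j$, the pair $(X-w_*,Z-w_*)$ follows the dynamics of Lemma~\ref{lem:leap}, perturbed by martingale differences $e_i$ with $|e_i|_\ell\le2\eta|r_{i-1}|_\ell$. It therefore equals the unperturbed trajectory plus a mean-zero sum of propagated errors. By Lemma~\ref{lem:leap}(a) and \eqref{eq:mart},
\[
|r_i|_\ell\le(1+\alpha)r_0+2\sqrt{2K\ell}\cdot2\eta\max_{i'<i}|r_{i'}|_\ell
\le(1+\alpha)r_0+\frac\alpha2\max_{i'<i}|r_{i'}|_\ell .
\]
Induction on $i$ gives
\begin{equation}\label{eq:trial}
|r_i|_\ell\le(1+2\alpha)r_0\qquad(0\le i\le 2k).
\end{equation}

Now average over $\xi$ and $k$. By Lemma~\ref{lem:leap}(b) and $\E[\xi w_*]=0$, the vector $\xi Z_I$ added to $S$ has mean $(4/H)(A_{j+1}(X-w_*))_I$. By \eqref{eq:trial}, its deviation from this mean has $|\cdot|_\ell$-norm at most $4r_0$. Given the registers after step 1, the $m$ trials are independent. So the vector added in step 3 has the conditional mean required by (b). Before rounding, its error has conditional $|\cdot|_\ell$-norm at most
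\begin{equation}\label{eq:block}
\frac{\alpha H}{4}\sqrt{\frac\ell m}\cdot4r_0\le\frac{r_0}{6\ell^{9/2}} .
\end{equation}

Next we use induction over the blocks. Suppose that the total error in the earlier blocks has $|\cdot|_\ell$-norm at most $2\eta r\le\alpha r$. The intended increments in those blocks have total norm at most $\alpha r$, and setting $Y_I$ to zero increases the size by at most $\norm{w_*}\le1$. Hence, unconditionally,
\begin{equation}\label{eq:start}
|r_0|_\ell\le(1+2\alpha)r+1\le3r .
\end{equation}
The rounding errors of all blocks together have norm at most $\eta$. By \eqref{eq:block} and \eqref{eq:start}, the total error up to and including the current block has $|\cdot|_\ell$-norm at most
\[
\ell\cdot\frac{3r}{6\ell^{9/2}}+\eta\le2\eta r .
\]
This completes the induction over blocks and proves (b).

By \eqref{eq:trial} and \eqref{eq:start}, a fresh call one level down starts from a size of $|\cdot|_\ell$-norm at most $(1+2\alpha)^2(r+1)$. For a call $i$ levels down, the bound is therefore $(1+2\alpha)^{2i}(r+i)$. By (b), the bound at the end of a call is larger by a factor of at most $1+2\alpha$. Since $(1+2\alpha)^{2J+1}\le2$, we obtain (c).
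\end{proof}

We can now solve the linear system. An accurate solution does not fit in memory, so it is produced one block at a time.

\begin{lemma}\label{lem:solver}
There is a procedure that makes $P^{\cO(1)}$ calls to $G$, all at points of norm at most $\ell^2$, and keeps $\cO((d+\ell)\log\ell)$ bits. It emits the blocks $\hat w_{I_1},\dots,\hat w_{I_\ell}$ of a vector $\hat w$ in order, and $\norm{\hat w-w_*}\le1/P$ with probability at least $1-1/P$.
\end{lemma}
\begin{proof}
We first let the registers be unbounded. A \emph{run} starts from $X=0$ and repeats the following $\ell$ times: set $Y=Z=0$, make a fresh call $\Add_J^+(X\to Y)$, and set $X\gets X-\ell Y$. By Lemma~\ref{lem:add}(b), its iterates satisfy
\[
X_{t+1}-w_*=(I-A_J)(X_t-w_*)-\ell e_t,\qquad\E[e_t\mid X_t]=0 .
\]
If $|X_t-w_*|_\ell\le1$, then the size at the start of the call has $|\cdot|_\ell$-norm at most $4$, so $|X_{t+1}-w_*|_\ell\le\frac45+8\ell\eta\le1$. Thus this bound holds for all $t$. Moreover, $\norm{\E X_\ell-w_*}\le(4/5)^\ell\le1/(2P)$.

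For each block $I$, let $\hat w_I$ be the average of $(X_\ell)_I$ over $m'=\ell^6P^2$ independent runs. By \eqref{eq:mart},
\[
|\hat w-\E\hat w|_\ell\le\ell\cdot2\sqrt{\ell/m'}\le\frac1{2\ell P}.
\]
By Markov's inequality, $\norm{\hat w-w_*}\le1/P$ except with probability $\ell^{-\ell}$.

Each call makes at most $4\ell mK\le\ell^{15}$ calls at the next level, counting those that undo, and $\ell^J\le\ell P$. There are $\ell^2m'$ calls at level $J$, and so at most $2\ell^{23}P^{17}$ calls in all. By Lemma~\ref{lem:add}(c), the size at the start or end of a given fresh call has $|\cdot|_\ell$-norm at most $2(4+J)\le\ell$. It therefore exceeds $\ell^2$ with probability at most $\ell^{-\ell}$. Every other call replays or undoes a fresh call, and has the same two sizes. As $\ell^\ell\ge\ell^{50}P^{50}$, with probability at least $1-1/P$ the output is accurate and all these sizes are at most $\ell^2$.

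On this event, we count the bits held during a call to $G$. The three registers have norm at most $\ell^2$ and take $\cO(d\log\ell)$ bits by \eqref{eq:count}. The $2J$ cells $Y'$ and $S$ hold blocks of norm at most $m\ell^2$. By \eqref{eq:countblock}, together they take $\cO((d+\ell)\log\ell)$ bits. The running sum for $\hat w_I$ is one block of norm at most $2\ell^3m'$, and takes $\cO(d+\ell)$ bits. The loop counters, which also address the random numbers on the tape, take $\cO(\ell)$ bits. The actual procedure allots these ranges and halts if any of them is exceeded.
\end{proof}

The fifth lemma concerns the regularized Newton step
\[
v(\lambda)=-(\nabla^2f(x)+\lambda I)^{-1}\nabla f(x).
\]
We measure progress by $\Phi(x)=(\norm{x-x_*}-\varepsilon/2)_+^2$. This is the squared distance to a convex set, so $\nabla\Phi$ is $2$-Lipschitz and $\norm{\nabla\Phi}=2\sqrt\Phi$.

\begin{lemma}\label{lem:newton}
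Suppose that Assumption~\ref{asm:f} holds with $\chi=1+M\varepsilon/\mu$, and let $s=\varepsilon/(4\sqrt\chi)$. Let $\lambda\ge\mu$ be such that $v=v(\lambda)$ has $\norm v\le2s$. Then $\Phi(x+v)\le\Phi(x)$. If in addition $\norm{x-x_*}>\varepsilon$, and either $\lambda=\mu$ or $\norm v\ge s/4$, then
\[
\Phi(x+v)\le\Phi(x)-s^2/48 .
\]
\end{lemma}
\begin{proof}
Let $y=x+v$, $D_x=\norm{x-x_*}$ and $D_y=\norm{y-x_*}$. If $D_y<\varepsilon/2$, then $\Phi(y)=0$ and $D_x<\varepsilon$, so there is nothing to prove. Assume that $D_y\ge\varepsilon/2$. We have
\[
\norm{\nabla f(y)+\lambda v}=\norm{\nabla f(y)-\nabla f(x)-\nabla^2f(x)v}\le\frac M2\norm v^2\le\frac{\mu\varepsilon}8 .
\]
Strong convexity then gives $-\lambda\ip{v}{y-x_*}\ge\mu D_y^2-\mu\varepsilon D_y/8\ge\mu D_y^2/2$. Hence
\[
D_x^2-D_y^2=\norm v^2-2\ip v{y-x_*}\ge\norm v^2+\frac\mu\lambda D_y^2 ,
\]
which proves the first claim. Under the additional hypotheses, the right side is at least $s^2/16$, and $D_x+D_y\ge3\varepsilon/2$. Therefore
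\[
\Phi(x)-\Phi(y)=(D_x-D_y)(D_x+D_y-\varepsilon)\ge\tfrac13(D_x^2-D_y^2)\ge s^2/48 .\qedhere
\]
\end{proof}

The last lemma constructs the hard functions. They slope along a direction $v$ inside a thin tube. Outside the tube, the slope is invisible at points nearly orthogonal to $v$. Simply cutting the slope off at the wall of the tube would make the third derivative too large, so we add two hinge terms to compensate.

\begin{lemma}\label{lem:hard}
There are absolute constants $c\in(0,1)$ and $C_1\ge1$ with the following property. Let $0<\beta\le1$ and $1\le k<d$, and write $x=(z,w)\in\R^{d-k}\times\R^k$. There are functions $F_0$ and $F_v$, one for each unit vector $v\in\R^k$, such that:
\begin{enumerate}
\item[(a)] $\beta^2I\preceq\nabla^2F_v\preceq C_1I$, and $\nabla^2F_v$ is $C_1$-Lipschitz;
\item[(b)] the minimizer of $F_v$ is $(0,c^2v/2)$;
\item[(c)] $F_v=F_0$ on the open sets $\{\norm w>3\}$ and $\{\norm z>2\beta,\ |\ip vw|<\beta\}$.
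\end{enumerate}
\end{lemma}
\begin{proof}
Derivatives are measured in operator norm, and $C$ denotes absolute constants independent of $c$. Fix a smooth convex $\psi$ with $\psi(u)=0$ for $u\le1$ and $\psi(u)=u-2$ for $u\ge3$. Let
\[
\rho=\sqrt{\norm z^2+\beta^2},\qquad q=\beta^2\Big(1-\frac{\norm z^2}{4\beta^2}\Big)_+^4,\qquad
q_1=\norm z^2-\beta^2+q,\qquad q_2=\beta^2-q .
\]
Then $q_2\ge0$, and $q_1\ge0$ by Bernoulli's inequality. For $t\in\R$ define the $C^3$ function
\[
p(z,t)=-qt+q_1\rho\,\psi(t/\rho)+q_2\rho\,\psi(-t/\rho).
\]
It is convex in $t$, it vanishes when $\norm z\ge2\beta$ and $|t|\le\beta$, and $p(0,t)=-\beta^2t$.

We claim that
\begin{equation}\label{eq:pbounds}
\norm{D^jp}\le C(\rho+|t|)^{3-j}\quad(0\le j\le3),\qquad\norm{\nabla_z\partial_tp}\le C\rho .
\end{equation}
We have $\norm{D^j\rho}\le C\rho^{1-j}$. On the support of $q$ we have $\beta\le\rho\le\sqrt5\beta$, so the $j$th derivatives of $q$, $q_1$ and $q_2$ are at most $C\rho^{2-j}$. Where $|t|\le3\rho$, the $j$th derivatives of $t$ and of $\rho\psi(\pm t/\rho)$ are at most $C\rho^{1-j}$, and the product rule gives the first bound. Elsewhere the term $qt$ cancels:
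\[
p=(\norm z^2-\beta^2)t-2\rho q_1\quad(t\ge3\rho),\qquad
p=-\beta^2t-2\rho q_2\quad(t\le-3\rho),
\]
and the first bound again follows. For the second, differentiate $\partial_tp=-q+q_1\psi'(t/\rho)-q_2\psi'(-t/\rho)$ in $z$, using that $0\le\psi'\le1$ and that $\psi''$ is supported in $[1,3]$.

Let $\zeta$ be a smooth radial cutoff that equals $1$ for $\norm x\le2$ and $0$ for $\norm x\ge3$. Let $W$ be a smooth convex radial function that vanishes for $\norm x\le1$, has $\nabla^2W\succeq I$ for $2\le\norm x\le3$, and is affine in $\norm x$ for $\norm x\ge4$. We fix both radial profiles independently of $d$, so their derivatives of orders one to three are bounded by $C$. Define
\[
F_v(x)=\norm z^2+\beta^2\norm w^2+W(x)+\zeta(x)\Big(c\norm z^2\norm w^2+c^2p(z,\ip vw)\Big),
\]
and let $F_0$ be the same expression without the term $c^2p$. Then (c) holds, and \eqref{eq:pbounds} gives the upper bound and the Lipschitz bound in (a).

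We turn to the lower bound in (a). For $\norm x\ge3$ it is clear. For $2\le\norm x\le3$, the Hessian of the last term has norm at most $Cc$, which $\nabla^2W$ absorbs if $c$ is small. For $\norm x\le2$, take second derivatives in a direction $(\dot z,\dot w)$. That of $\norm z^2\norm w^2$ is
\[
2\norm w^2\norm{\dot z}^2+8\ip z{\dot z}\ip w{\dot w}+2\norm z^2\norm{\dot w}^2\ge\norm z^2\norm{\dot w}^2-64\norm{\dot z}^2 .
\]
By \eqref{eq:pbounds} and convexity in $t$, that of $p(z,\ip vw)$ is at least $-C\norm{\dot z}^2-C\rho^2\norm{\dot w}^2$. So the second derivative of $F_v$ is at least
\[
(2-64c-Cc^2)\norm{\dot z}^2+\big((2-Cc^2)\beta^2+(c-Cc^2)\norm z^2\big)\norm{\dot w}^2 .
\]
For small $c$ this is at least $\beta^2(\norm{\dot z}^2+\norm{\dot w}^2)$, which proves (a).

Since $F_v$ is strongly convex and even in $z$, its minimizer has $z=0$. For $\norm w\le1$ we have $F_v(0,w)=\beta^2(\norm w^2-c^2\ip vw)$, and (b) follows.
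\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $\chi=\kappa$, a projected form of GDCI suffices. Let $\Pi$ be the projection onto the ball of radius $R$, let $\sigma^2=\varepsilon^2/(20\kappa)$, and iterate $x_{k+1}=\cC_\sigma(\Pi(x_k-\nabla f(x_k)/L))$ from $x_0=0$. Then
\[
\E\norm{x_{k+1}-x_*}^2\le(1-1/\kappa)\,\E\norm{x_k-x_*}^2+\sigma^2 .
\]
After $\lceil\kappa\ln(20R^2/\varepsilon^2)\rceil$ steps, the mean squared error is at most $\varepsilon^2/10$. Markov's inequality and \eqref{eq:count} finish this case. From now on $\chi=1+M\varepsilon/\mu<\kappa$, so $M$ is finite.

\emph{The method.} Let
\[
s=\frac{\varepsilon}{4\sqrt\chi},\qquad\sigma=\frac s{100},\qquad\delta=\frac{\sigma^2}{30R},\qquad n=\Big\lceil\frac{R^2}{\sigma^2}\Big\rceil .
\]
Start from $x_0=0$. At the point $x=x_k\in\Gamma_\sigma$, try $\lambda=\mu,2\mu,4\mu,\dots$ in turn. For each value compute an estimate $\hat v(\lambda)$ with
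\begin{equation}\label{eq:accurate}
\norm{\hat v(\lambda)-v(\lambda)}\le\delta .
\end{equation}
Accept the first $\lambda$ with $\norm{\hat v(\lambda)}\le s$, and set $x_{k+1}=x_k+\cC_\sigma(\hat v(\lambda))$. Stop at an index drawn uniformly from $\{0,\dots,n-1\}$, and output that iterate.

\emph{Convergence.} Assume for now that \eqref{eq:accurate} always holds. The accepted step has $\norm{v(\lambda)}\le2s$. If $\lambda>\mu$, then $\lambda/2$ was rejected, so $\norm{v(\lambda)}\ge\frac12\norm{v(\lambda/2)}\ge s/4$. Hence Lemma~\ref{lem:newton} applies.

Let $\tau$ be the first $k$ with $\Phi(x_k)>100R^2$. For $k<\tau$ and $y=x_k+v(\lambda)$, the smoothness of $\Phi$ and \eqref{eq:round} show that the expectation of $\Phi(x_{k+1})$ over the rounding is at most
\[
\Phi(y)+20R\delta+\delta^2+\sigma^2\le\Phi(x_k)-\frac{s^2}{48}\mathbf 1\{\norm{x_k-x_*}>\varepsilon\}+2\sigma^2 .
\]
Summing over $k<\min\{n,\tau\}$ and using $\Phi(x_0)\le R^2$, we get
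\[
\E\,\Phi(x_{\min\{n,\tau\}})+\frac{s^2}{48}\sum_{k<n}\Pr[k<\tau,\ \norm{x_k-x_*}>\varepsilon]
\le R^2+2n\sigma^2\le\min\{5R^2,3n\sigma^2\}.
\]
Thus $\Pr[\tau\le n]\le0.05$. The probability that $\tau>n$ and the output is farther than $\varepsilon$ from $x_*$ is at most $144\sigma^2/s^2<0.02$.

\emph{Computing the steps.} For $k<\tau$ we have $\norm{x_k-x_*}\le11R$, so $\norm{v(\lambda)}\le11LR/\lambda$. Hence $\cO(\log N)$ values of $\lambda$ are tried per iteration. Put $V=11\kappa R$ and
\[
A=\frac{\nabla^2f(x)+\lambda I}{L+\lambda},\qquad w_*=\frac{v(\lambda)}V .
\]
Then $A$ has spectrum in $[1/\kappa,1]$ and $\norm{w_*}\le1$. Choose an integer $P=N^{\cO(1)}$ that exceeds $\kappa$, $V/\delta$, and $100$ times the largest possible number of pairs $(k,\lambda)$. Given an oracle satisfying \eqref{eq:oracle}, apply Lemma~\ref{lem:solver} with fresh random numbers for each pair, and set $\hat v(\lambda)=V\hat w$. The probability that some application fails is at most $0.01$. In the convergence argument, we may replace any failed answer by the exact $v(\lambda)$.

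The vector $\hat v(\lambda)$ is never stored. As its blocks are emitted, we accumulate its squared norm. This is a fixed multiple of an integer with $\cO(\log d+\ell)$ bits. If $\lambda$ is accepted, we run the solver again with the same random numbers and record $\cC_\sigma(\hat v(\lambda))$ block by block. We then add this vector to $x_k$.

\emph{Implementing the oracle.} For $\norm w\le\ell^2$ and $h>0$, let
\[
g_0=\frac{(1/h-1/V)\nabla f(x)}{L+\lambda},\qquad
g_1=\frac{\nabla f(x+hw)/h+\lambda w}{L+\lambda},\qquad
\bar g_1=g_0+A(w-w_*).
\]
The ideal oracle $\cC_\eta(\bar g_1)-\cC_\eta(g_0)$ satisfies \eqref{eq:oracle}. The method uses $\cC_\eta(g_1)-\cC_\eta(g_0)$ instead, at a cost of two gradients. We have
\[
\norm{g_1-\bar g_1}=\frac{\norm{\nabla f(x+hw)-\nabla f(x)-h\nabla^2f(x)w}}{h(L+\lambda)}\le\frac{Mh\ell^4}{2L}.
\]
Run the ideal and the actual method on the same tape. They can first differ only at a fresh oracle call. By the last bound in \eqref{eq:round}, we can fix $h$ so small that they ever differ with probability at most $0.01$, and that $\norm{g_1-\bar g_1}\le1/2$.

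The vector $\cC_\eta(g_0)$ may be too large to keep between the two gradient evaluations. However, it lies within distance $\ell^2+2$ of $\cC_\eta(g_1)$. Colour $\Gamma_\eta$ greedily so that distinct points within distance $2(\ell^2+2)$ of each other receive different colours. By \eqref{eq:count}, $\ell^{\cO(d)}$ colours suffice. After the first evaluation, keep only the colour of $\cC_\eta(g_0)$. After the second, recover $\cC_\eta(g_0)$ as the unique point of that colour within distance $\ell^2+2$ of $\cC_\eta(g_1)$. This takes $\cO(d\log\ell)$ bits, however small $h$ is.

\emph{Totals.} For $k<\tau$ we have $\norm{x_k}\le12R$. By \eqref{eq:count}, the iterate takes $d\log(R/\sigma)+\cO(d)=d\,b_*+\cO(d)$ bits. The recorded increment has norm at most $101\sigma$ and takes $\cO(d)$ bits. Everything else takes $\cO((d+\ell)\log\ell)$ bits, where $\ell=\cO(\log N)$. The method halts with an arbitrary output if any of these ranges, or the bound on the number of values of $\lambda$, is exceeded. It uses $N^{\cO(1)}$ gradients, and it fails with probability at most $0.05+0.02+0.01+0.01<0.1$.
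\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We draw $f$ at random and bound the probability of success for each fixed tape. With the tape fixed, there are at most $2^B$ possible outputs and at most $T2^B$ possible query points, and these sets do not depend on $f$. Let $c$ and $C_1$ be as in Lemma~\ref{lem:hard}, and let $C\ge4$ be sufficiently large.

Suppose first that $\chi\le C_1+1$. Then $B\le d(\log(R/\varepsilon)-1)$. Take $f(x)=\frac\mu2\norm{x-a}^2$, with $a$ uniform in the ball of radius $R$. Some possible output lies within $\varepsilon$ of $a$ with probability at most $2^B(\varepsilon/R)^d\le1/2$. So no method succeeds.

Now let $\chi>C_1+1$. Since $B\ge0$, we have $b_*\ge C$. We may assume that $d\ge\chi b_*$, because otherwise the claimed bound is less than $1$. Set
\[
k=\lceil d/b_*\rceil\le2d/b_*\le d/2,\qquad\beta^2=\frac{C_1}{\chi-1},\qquad\Lambda=\frac{8\varepsilon}{c^2}.
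\]
Then $\beta\le1$ and $1/\chi\le\beta^2\le2C_1/\chi$. Draw $a$ uniformly from the ball of radius $R/2$ in $\R^{d-k}$, and independently draw $v$ uniformly from the unit sphere of $\R^k$. Define
\[
f_{a,v}(z,w)=\frac{\mu\Lambda^2}{\beta^2}\,F_v\Big(\frac{z-a}\Lambda,\frac w\Lambda\Big),
\]
and define $f_{a,0}$ from $F_0$ in the same way. By Lemma~\ref{lem:hard}, the Hessian of $f_{a,v}$ lies between $\mu I$ and $\mu(\chi-1)I\preceq LI$, and its Lipschitz constant is at most $\mu(\chi-1)/\Lambda\le M$. The minimizer is $(a,4\varepsilon v)$, which has norm at most $R$. So Assumption~\ref{asm:f} holds.

Consider a reference run of the method on $f_{a,0}$. This run is independent of $v$. There are two ways in which it can differ from the run on $f_{a,v}$.

First, some possible query $(z,w)$ may have $\norm{z-a}\le2\beta\Lambda$. We have $4\beta\Lambda/R\le C_22^{-b_*}$ for an absolute constant $C_2\ge1$. Comparing volumes, and using $kb_*\le2d$, this event has probability at most
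\[
T2^B\big(C_22^{-b_*}\big)^{d-k}\le T\big(4C_22^{-C}\big)^d\le T2^{-d}.
\]

Second, some query of the reference run may have $\norm w\le3\Lambda$ and $|\ip vw|\ge\beta\Lambda$. By \eqref{eq:cap}, this has probability at most
\[
2Te^{-k\beta^2/18}\le2T\exp\Big(-\frac{d}{18\chi b_*}\Big).
\]

If neither event occurs, Lemma~\ref{lem:hard}(c) shows that $f_{a,v}$ and $f_{a,0}$ agree near every query of the reference run. By induction on the step, the two runs coincide and have the same output. The reference output cannot be within $\varepsilon$ of both $(a,4\varepsilon v)$ and $(a,-4\varepsilon v)$, so it is correct with probability at most $1/2$. Averaging over the tape, a method that succeeds must satisfy
\[
\frac9{10}\le\frac12+3T\exp\Big(-\frac{d}{18\chi b_*}\Big),
\]
and the bound on $T$ follows.
\end{proof}

\end{document}
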